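# Improving on Sampling with Stochastic Mixtures: A Short Exact Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling and Variational Inference (VI) can be joined by a family of stochastic mixtures with one parameter, $\lambda$. The main guarantee for this family, due to Lange, Benjamin, Haefner and Pitkow, is that raising $\lambda$ from the sampling end lowers variance at no first-order cost in bias. We prove it with one use of data processing and one use of Cauchy–Schwarz. The proof needs no variational derivatives, discards no error terms, and says how much overlap between components can be tolerated. We also treat the limit $\lambda\downarrow1$ for location-scale components, where the mixing distribution becomes improper. Finally, the same two identities give the companion result for VI under the curvature condition used in the original argument. The conjecture that heavy tails imply this condition is false.

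## 1 Introduction

An intractable distribution can be approximated by many random points, as in sampling, or by one fitted density, as in VI. The first choice suffers from variance and the second from bias. Lange et al. (2021) connect them by drawing the *parameters* of simple densities at random and averaging those densities. An inverse temperature $\lambda$ moves the resulting mixture from sampling towards VI.

Their Theorem 1 says that the first step away from sampling always helps. Their argument takes variational derivatives of the bias and of a surrogate for the variance. The surrogate is an upper bound, found by splitting space into one region per component and dropping small terms. This leaves a gap, since a function need not decrease where an upper bound on it does.

Our approach is to differentiate the *total* error. It is the expectation of a function that does not depend on $\lambda$, so its derivative is a single covariance. The bias has derivative zero by data processing, and the variance follows by subtraction.

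Section 2 fixes notation, and Section 3 records two elementary identities. Section 4 states the results, and Section 5 discusses earlier work and limitations. The proofs are in Appendix A. The whole proof of the main theorem is Section 3 together with Appendix A.1.

## 2 Setup and Notation

Let $p(x)$ be the normalized target. Let $q_\theta(x)$ be a family of component densities with Fisher information matrix $\mathcal F(\theta)$, and put $K(\theta)=\mathrm{KL}(q_\theta\|p)$. The mixing distribution of Lange et al. is

$$
\psi_\lambda(\theta)=|\mathcal F(\theta)|^{1/2}\,e^{-\lambda K(\theta)-A(\lambda)}, \tag{1}
$$

where $A$ is the log normalizer. Draw $\theta_1,\dots,\theta_T$ independently from $\psi_\lambda$, and write $q_t=q_{\theta_t}$. The finite and infinite mixtures are $m_T=\frac1T\sum_t q_t$ and $m=\mathbb E[m_T]$. Splitting $\log(m_T/p)$ at $m$ gives

$$
\underbrace{\mathbb E\,\mathrm{KL}(m_T\|p)}_{\text{KL error}}
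=\underbrace{\mathrm{KL}(m\|p)}_{\text{KL bias}}
+\underbrace{\mathbb E\,\mathrm{KL}(m_T\|m)}_{\text{KL variance}}. \tag{2}
$$

With $\theta,\theta'$ independent draws from $\psi_\lambda$, define

$$
v=\operatorname{var}K(\theta),\qquad \beta=\mathbb E\int\sqrt{q_\theta\,q_{\theta'}}\,dx\in[0,1].
$$

We call $\beta$, the mean Bhattacharyya coefficient, the **overlap**.

Call $\lambda$ **admissible** if $\psi_\lambda$ is proper and $v<\infty$. Since $K\ge0$, propriety at one value of $\lambda$ makes every larger value admissible. Derivatives are taken at admissible values, and from the right at the smallest such value if there is one.

## 3 Conceptual Framework

### 3.1 Decomposing $\mathrm{KL}(m_T\|p)$ into Average KL and Label Entropy

Let $S=\sum_tK(\theta_t)$. Take logarithms in $\frac{m_T}{p}=\frac{q_t}{p}\cdot\frac1T\cdot\frac{\sum_jq_j}{q_t}$, integrate against $q_t$, and average over $t$. This gives the decomposition of Jaakkola and Jordan (1998):

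$$
\mathrm{KL}(m_T\|p)=\frac ST-\log T+R,\qquad
R=\frac1T\sum_t\int q_t\log\Big(1+\sum_{j\ne t}\frac{q_j}{q_t}\Big)dx. \tag{3}
$$

The term $R$ measures uncertainty about which component produced $x$. It is the entropy of the probability vector $\big(q_t(x)/\sum_jq_j(x)\big)_{t\le T}$, averaged over $x\sim m_T$. Hence $0\le R\le\log T$.

### 3.2 Derivatives in $\lambda$ Are Covariances

Up to normalization, the joint density of the parameters depends on $\lambda$ only through $e^{-\lambda S}$. So for any fixed function $f(\theta_1,\dots,\theta_T)$ with $|f|\le c(1+S)$, the quotient rule gives

$$
\frac{d}{d\lambda}\mathbb E[f]=-\operatorname{cov}(f,S). \tag{4}
$$

Differentiation under the integral is justified by dominated convergence, because $S\ge0$ and $\mathbb E[S^2]<\infty$ at admissible values.

## 4 Bias/Variance Trade-Offs for Finite $T$

### 4.1 Improving on sampling

Lange et al. say that a mixture is sampling when it is unbiased and its components barely overlap. They leave the permitted overlap as an unspecified small quantity. We make it explicit.

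**Definition 1 (Sampling).** *A mixture is sampling at an admissible $\lambda$ if (i) it is **unbiased**, $m=p$; and (ii) its components are **non-overlapping**, meaning that $\beta$ is small enough that $\beta\,T^2\log T<v$.*

The original form of (ii) uses a density threshold $a$. Two components should rarely both exceed $a$ at the same point, and the original proof also neglects each component's mass below $a$. Suppose accordingly that, for $x\sim q_\theta$, the events $\{q_\theta>a,\ q_{\theta'}>a\}$ and $\{q_\theta\le a\}$ each have probability at most $\delta$. Cauchy–Schwarz on these two regions and on $\{q_{\theta'}\le a\}$ gives $\beta\le3\sqrt\delta$. Thus (ii) holds once the neglected quantities are small compared with $v$, the term that the original proof retains.

No threshold on overlap alone could suffice. If $p$ is uniform on a circle and the components are rotations of one narrow bump, then $m=p$ and $\beta$ is arbitrarily small. But $v=0$, and nothing depends on $\lambda$.

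**Theorem 1 (Improve on sampling).** *For any component family and any finite $T$, a mixture that is sampling satisfies*

$$
\frac{d}{d\lambda}\text{KL bias}=0,\qquad
\frac{d}{d\lambda}\text{KL variance}=\frac{d}{d\lambda}\text{KL error}<0 .
$$

Proof: see Appendix A.1.

The theorem is conditional, like the original. Lange et al. argue in a separate lemma that Gaussian components give sampling at $\lambda=1$. There $\psi_1$ is improper, so both that claim and the derivatives have to be read as limits. The next result establishes them, for Gaussian and other location-scale components.

Write $\langle x\rangle=1+|x|$. We assume the following.

- **Components.** $q_\theta$ is the law of $\mu+\sigma z$, with $\mu\in\mathbb R^n$, $\sigma\in(0,\infty)^n$ and the product taken coordinatewise. The $z_i$ are i.i.d. with a bounded density and all moments finite, and $\mathcal F$ is finite and nonsingular.
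- **Target.** $\log p$ is locally Lipschitz. For some $k>0$ and $N>n+2k$, almost everywhere $|\log p|+|\nabla\log p|\le c\langle x\rangle^k$ and $p\le c\langle x\rangle^{-N}$.

These conditions cover the diagonal Gaussian components of Lange et al., their banana and Laplace-mixture targets, and every Student-$t$ target.

**Proposition 1 (The sampling limit).** *Under these assumptions every $\lambda>1$ is admissible. As $\lambda\downarrow1$, KL bias and $\beta$ tend to $0$ while $v\to\infty$. For every finite $T$,*

$$
\frac{d}{d\lambda}\text{KL bias}\to0,\qquad
\frac{d}{d\lambda}\text{KL variance}\to-\infty,\qquad
\frac{d}{d\lambda}\text{KL error}\to-\infty .
$$

Proof: see Appendix A.2.

### 4.2 Improving on VI

For large $\lambda$, Lange et al. replace $\psi_\lambda$ by its Laplace approximation. We keep $\psi_\lambda$ and assume the usual regularity behind that approximation.

- The parameter ranges over an open subset of $\mathbb R^d$, and some $\psi_\lambda$ is proper.
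- $K$ has a minimizer $\theta^*$, and its infimum outside any neighborhood of $\theta^*$ is strictly larger than $K(\theta^*)$.
- Near $\theta^*$, $\mathcal F$ is continuous, and the KL divergences involved are twice continuously differentiable under the integral sign.
- $F=\mathcal F(\theta^*)$ and $H=\nabla^2K(\theta^*)$ are positive definite.

**Theorem 2 (Improve on VI).** *Let $\tau=\operatorname{Tr}(H^{-1}F)$. For every $T$,*

$$
\lim_{\lambda\to\infty}2\lambda^2\,\frac{d}{d\lambda}\text{KL error}=\Big(1-\frac1T\Big)\tau-d .
$$

*In particular, if $\tau>d$, then for every $T>\tau/(\tau-d)$ the derivative is positive for all sufficiently large $\lambda$.*

Proof: see Appendix A.3.

The criterion $\tau>d$ is due to Lange et al. Their Theorem 2 assumes instead that $p$ has heavier tails than $q_{\theta^*}$, and relies on a conjecture that this implies $\tau>d$. Appendix A.3 gives a target with exponential tails for which Gaussian components have $\tau<d$. So with the usual meaning of heavier tails, the conjecture fails and the curvature condition must be kept.

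## 5 Discussion

**Summary:** Theorem 1 rests on two facts. Bias is at most quadratic around an unbiased mixture. Total error equals Expected KL up to a constant and a bounded term that measures overlap. KL variance is the hard quantity to differentiate, because both of its arguments move with $\lambda$, and our proof never has to do so directly.

**Related Work:** The mixing distribution (1), the decomposition (2), the statement of Theorem 1, the leading term $-v$ and the expression in Theorem 2 all come from Lange et al. (2021). Our numbering and comparisons refer to their arXiv text. Domke (2017) earlier interpolated between MCMC and VI with a closely related distribution over variational parameters, and also bounded a marginal divergence by a joint one.

Our tools are standard. Identity (3) and its $\log T$ bound go back to Jaakkola and Jordan (1998). Identity (4) is the usual rule for differentiating in an exponential family (Wainwright and Jordan, 2008). Kolchinsky and Tracey (2017) bound mixture entropy by pairwise Bhattacharyya coefficients, and Lemma 1 uses a cruder version of their estimate. Our contribution is to apply these tools to the total error, together with the analysis of the improper limit and the counterexample.

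**Limitations and future work:** The components are independent draws, and the ranges of $\lambda$ in Proposition 1 and Theorem 2 may depend on $T$. The growth conditions in Proposition 1 are sufficient, and we have not tried to make them minimal.

Proposition 1 cannot extend to Gaussians with unrestricted covariance $\Sigma$ in dimension $n\ge2$. For them $|\mathcal F|^{1/2}\propto|\Sigma|^{-(n+2)/2}$, so (1) behaves like $|\Sigma|^{(\lambda-n-2)/2}$ near singular matrices. It is therefore improper for all $\lambda\le n$.

## A Proofs and Derivations

We use the data-processing inequality in the following form: if $\psi$ and $\psi'$ mix the same components into $m$ and $m'$, then $\mathrm{KL}(m'\|m)\le\mathrm{KL}(\psi'\|\psi)$. It is immediate from the chain rule for KL divergence (Cover and Thomas, 2006, Theorem 2.5.3).

### A.1 Improving on sampling

**Lemma 1.** *At every admissible $\lambda$,*

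$$
\Big|\frac{d}{d\lambda}\text{KL error}+v\Big|\le\sqrt{v\,\beta\,T^2\log T}.
$$

**Proof:** Since $\operatorname{var}S=Tv$, equations (3) and (4) give

$$
\frac{d}{d\lambda}\text{KL error}=-v-\operatorname{cov}(R,S).
$$

For $y_j\ge0$ we have $\log(1+\sum_j y_j)\le(\sum_jy_j)^{1/2}\le\sum_j\sqrt{y_j}$. Taking $y_j=q_j/q_t$ in (3) gives $\mathbb E[R]\le(T-1)\beta$. As $0\le R\le\log T$, it follows that $\mathbb E[R^2]\le\beta T\log T$. By Cauchy–Schwarz, $\operatorname{cov}(R,S)^2\le\beta T\log T\cdot Tv$. ∎

**Theorem 1 (restated).** *If the mixture is sampling, then KL bias has derivative zero, and KL variance and KL error have the same, strictly negative, derivative.*

**Proof:** Since $m=p$ at $\lambda$, data processing gives, for nearby admissible $\lambda'$,

$$
0\le\text{KL bias}(\lambda')\le\mathrm{KL}(\psi_{\lambda'}\|\psi_\lambda)
=A(\lambda)-A(\lambda')-(\lambda-\lambda')A'(\lambda').
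$$

The equality uses (1) and $A'=-\mathbb E[K]$. The right side is a Taylor remainder, and $A''=v$ is continuous, so it is $O((\lambda'-\lambda)^2)$. Hence KL bias has derivative zero.

Since $\beta T^2\log T<v$, Lemma 1 shows that KL error has negative derivative. By (2), KL variance has the same derivative. ∎

### A.2 Sampling-like behavior of location-scale mixtures

**Proof of Proposition 1:** Let $\varepsilon=\lambda-1>0$ be small. Constants $c$ may change from line to line, but do not depend on $\varepsilon$, $x$, $\mu$ or $\sigma$.

*A change of coordinates.* Put $C(\mu,\sigma)=-\mathbb E\log p(\mu+\sigma z)$, so that $K=C-\sum_i\log\sigma_i+\text{const}$. In the coordinates $(\mu,\log\sigma)$, the score for $\mu_i$ is $\sigma_i^{-1}$ times a function of $z$, and the score for $\log\sigma_i$ is a function of $z$. Hence $|\mathcal F|^{1/2}\propto\prod_i\sigma_i^{-1}$. Setting $u_i=\sigma_i^{\varepsilon}$ turns (1) into

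$$
\psi_\lambda\propto e^{-\lambda C}\,d\mu\,du. \tag{A.1}
$$

Therefore $m$ is proportional to

$$
M(x)=\int h(x,\sigma)\,du,\qquad h(x,\sigma)=\mathbb E\,e^{-\lambda C(x-\sigma z,\,\sigma)},\qquad h(x,0)=p(x)^\lambda .
$$

*A bound on $h$.* Let $w=1+|\mu|+|\sigma|$. The assumptions give $|C|+|\nabla C|\le cw^k$. Next,

$$
|\mu_i|+\sigma_i\le|\mu_i+\sigma_iz_i|\,\big(1+|z_i|\big)\Big(1+\frac1{|z_i+\mu_i/\sigma_i|}\Big).
$$

The logarithms of the last two factors have uniformly bounded means, since $z_i$ has a finite mean and a bounded density. Thus $\mathbb E\log\langle\mu+\sigma z\rangle\ge\log w-c$, and so $C\ge N\log w-c$.

It follows that $e^{-\lambda C}$ and its first derivatives in $\lambda,\mu,\sigma$ are bounded in size by $cw^{k-N}$. At $\mu=x-\sigma z$ we have $1+|x|+|\sigma|\le w(1+|z|)$. Averaging over $z$ gives

$$
h+|\partial_\lambda h|+|\nabla_\sigma h|\le c\,(1+|x|+|\sigma|)^{k-N}. \tag{A.2}
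$$

Here gradient bounds are read as bounds on local Lipschitz constants.

*The bias.* Fix $0<\eta<N-n-2k$ and put $G(x)=\langle x\rangle^{k+\eta-N}$, so that $G\langle x\rangle^k$ is integrable. Let $r=\max_i\sigma_i$ and $g=h-p^\lambda\mathbf 1_{r\le1}$. Then $M=p^\lambda+\int g\,du$, and (A.2) gives

$$
|g|\le cG\min(r,r^{-\eta}),\qquad|\partial_\lambda g|\le cG\min(1,r^{-\eta}),\qquad|\partial_\lambda p^\lambda|\le cG .
$$

The image of $du$ under $r$ is $n\varepsilon\,r^{n\varepsilon-1}dr$. So for $n\varepsilon\le\eta/2$,

$$
\int\min(1,r^{-\eta})\,du\le c,\qquad\int\min(r,r^{-\eta})\,(1+|\log r|)\,du\le c\varepsilon .
$$

At fixed $\sigma$, the measure $du=\prod_i\varepsilon\sigma_i^{\varepsilon-1}d\sigma_i$ has logarithmic derivative $\ell=(n+\sum_i\log u_i)/\varepsilon$ in $\lambda$. Given $r$, one $u_i$ equals $r^\varepsilon$ and the others are uniform on $(0,r^\varepsilon)$. The conditional mean of $|\ell|$ is therefore at most $2n/\varepsilon+n|\log r|$. Combining these bounds,

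$$
|M-p|\le c\varepsilon G,\qquad
|\partial_\lambda M|\le cG+\int\big(|\partial_\lambda g|+|g\ell|\big)\,du\le cG. \tag{A.3}
$$

Differentiation under the integral is valid because, on a compact interval of $\varepsilon$, the product $\prod_i\sigma_i^{\varepsilon-1}$ is at most the sum of its two endpoint values.

By (A.3), $\int M\,dx=1+O(\varepsilon)$, with bounded derivative in $\lambda$. So $\psi_\lambda$ is proper for small $\varepsilon$, and every $\lambda>1$ is admissible. Also $m\to p$ pointwise and $|\partial_\lambda m|\le cG$.

Jensen's inequality gives $h\ge e^{-c\langle x\rangle^k}$ for $r\le1$. Hence $e^{-c\langle x\rangle^k}\le m\le c$, and so $|\log(m/p)|\le c\langle x\rangle^k$. Dominated convergence, with bound $cG\langle x\rangle^k$, now yields

$$
\text{KL bias}=\int m\log\frac mp\,dx\to0,\qquad
\frac{d}{d\lambda}\text{KL bias}=\int\partial_\lambda m\,\log\frac mp\,dx\to0 .
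$$

*The variance.* Fix $\mu$ and $u\in(0,1)^n$, and let $\varepsilon\to0$. Then $\sigma\to0$, the normalized density (A.1) tends to $p(\mu)$, and $\varepsilon K\to-\sum_i\log u_i$. For uniform $u$, this limit has variance $n$. Fatou's lemma applied to

$$
\varepsilon^2v=\tfrac12\,\mathbb E\big[(\varepsilon K(\theta)-\varepsilon K(\theta'))^2\big]
$$

gives $\liminf\varepsilon^2v\ge n$, so $v\to\infty$. Since $\beta\le1$, Lemma 1 shows that the derivative of KL error tends to $-\infty$. By (2), so does the derivative of KL variance.

*The overlap.* The limiting density $p(\mu)\mathbf 1_{(0,1)^n}(u)$ has mass one, so (A.1) converges to it in total variation by Scheffé's lemma. For almost every pair of draws from this limit, the two components shrink to distinct points, and their Bhattacharyya coefficient tends to zero. Hence $\beta\to0$. ∎

### A.3 VI-like behavior

**Proof of Theorem 2:** Write $q^*=q_{\theta^*}$, $K^*=K(\theta^*)$ and $D=\mathrm{KL}(m_T\|p)$. For parameters near $\theta^*$, apply (3) with target $p$ and with target $q^*$, and subtract. The term $R$ cancels, leaving

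$$
D=\mathrm{KL}(m_T\|q^*)+\frac1T\sum_t\big[K(\theta_t)-\mathrm{KL}(q_t\|q^*)\big].
$$

Put $\delta_t=\theta_t-\theta^*$ and $\bar\delta=\frac1T\sum_t\delta_t$. In a smooth family through $q^*$, the Hessian of $\mathrm{KL}(\cdot\|q^*)$ at $q^*$ is the Fisher matrix. The first-order change in $m_T$ is $\bar\delta^\top\nabla_\theta q$. Therefore

$$
D=K^*+Q(\delta)+o(|\delta|^2),\qquad
Q(\delta)=\tfrac12\bar\delta^\top F\bar\delta+\frac1{2T}\sum_t\delta_t^\top(H-F)\delta_t .
$$

Now set $\delta=\xi/\sqrt\lambda$. The density of $\xi$ tends to that of $T$ independent $\mathcal N(0,H^{-1})$ vectors, and (4) gives

$$
\lambda^2\frac{d}{d\lambda}\text{KL error}
=-\operatorname{cov}\big(\lambda(D-K^*),\,\lambda(S-TK^*)\big)
\;\longrightarrow\;-\operatorname{cov}\Big(Q(\xi),\,\tfrac12\sum_t\xi_t^\top H\xi_t\Big).
$$

To justify these limits, fix a small neighborhood of $\delta=0$. Inside it, both arguments of the covariance are $O(|\xi|^2)$ and the density of $\xi$ is at most $ce^{-c'|\xi|^2}$ for some $c'>0$, so dominated convergence applies. Outside it, $S-TK^*$ is bounded away from zero. Since $0\le D\le S/T$ and some $\psi_\lambda$ is proper, that region contributes an exponentially small amount.

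For a standard Gaussian vector $y$, one has $\operatorname{cov}(y_iy_j,\tfrac12|y|^2)=\mathbb E[y_iy_j]$. Taking $y_t=H^{1/2}\xi_t$ shows that the limit equals

$$
-\mathbb E[Q(\xi)]=-\tfrac12\Big(\frac\tau T+d-\tau\Big),
$$

as claimed. ∎

**Heavy tails do not imply $\tau>d$.** Take components $\mathcal N(\mu,\sigma^2)$ on the line, so that $d=2$. Let $p\propto e^{-U_L}$, where $U_L(x)=x^4$ on $[-L,L]$ and $U_L$ continues along its tangent lines outside. This target has exponential tails, which are heavier than those of every Gaussian.

Up to a constant, $K=-\log\sigma+\mathbb E\,U_L(\mu+\sigma z)$. This function is smooth, has a positive definite Hessian in $(\mu,\sigma)$, and tends to infinity outside compact subsets of the parameter space. Proposition 1 gives propriety, so Theorem 2 applies.

Now let $L\to\infty$. Differentiating the Gaussian density and using $0\le U_L\le x^4$ shows that this function converges locally uniformly, with its first two derivatives, to

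$$
-\log\sigma+\mu^4+6\mu^2\sigma^2+3\sigma^4 .
$$

By convexity, the minimizers converge to the unique minimizer of the limit, which has $\mu=0$ and $12\sigma^4=1$. There $H=\sigma^{-2}\operatorname{diag}(1,4)$ and $F=\sigma^{-2}\operatorname{diag}(1,2)$. Thus $\tau\to3/2$, and $\tau<d$ for large $L$. For such a target and every $T$, Theorem 2 shows that KL error is *decreasing* in $\lambda$ once $\lambda$ is large.
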